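# Constant-Competitive Multiscale Inertial Algorithms for Online Resource Allocation With Symmetric Power-Like Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Distributed inertial algorithms for the resource allocation problem (RAP) are usually judged by their convergence rate under a fixed demand. This article lets the demand change arbitrarily in every period, charges for each reallocation, and compares the total cost with that of a central planner who knows the whole future. The cost functions are fixed, even and convex, with growth exponents between $p>1$ and $q<\infty$. First, a centralized online algorithm is shown to have a competitive ratio that depends only on $p$ and $q$. It does not depend on the network, the horizon or any strong convexity constant. Second, when the agents' costs are also smooth and the edge costs are quadratic, a distributed inertial algorithm with $R$ neighbor exchanges per period attains the ratio $O(1+\Lambda/R^2)$, where $\Lambda$ is a local stiffness constant. This order is optimal. Both algorithms keep supply equal to demand in every period and use no forecast. They rest on a causal Littlewood–Paley expansion of the demand, in which an $O(1/k^2)$ method solves each time scale just in time. Finally, neither restriction on the exponents can be dropped, and stable linear time-invariant schemes of bounded order lose a power of the network size.**

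***Index Terms*—Resource allocation, distributed inertial algorithms, competitive ratio, online optimization, Littlewood–Paley theory.**

## I. Introduction

In the resource allocation problem (RAP), a network of agents shares a total demand so that the sum of their costs is small. Economic dispatch is the standard example. In operation the demand does not wait for an algorithm to converge. Every correction has a price, and news of a disturbance spreads only one hop per exchange. The basic question is how much is lost by acting locally and without knowledge of the future.

### A. Literature Review

The related work falls into two groups: **algorithms for fixed demand** and **algorithms for changing demand**.

For fixed demand: Zhao, Liao and He [1] removed the balance constraint by a Laplacian substitution. They designed inertial algorithms with rate $O(1/k^2)$ for convex costs and a linear rate for strongly convex costs. Yarmoshik et al. [2] obtained optimal linear rates for coupled constraints, and Liu et al. [3] gave accelerated methods whose iterates are always feasible.

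For changing demand: Bürger, De Persis and Allgöwer [4] studied demands generated by a known dynamical model. Arbitrary inputs are the subject of smoothed online optimization.

With squared movement cost and $m$-strongly convex stage costs, Goel et al. [5] showed that the best competitive ratio is $\Theta(1+m^{-1/2})$. For RAP with $\mu$-strongly convex costs, $m=\mu\lambda_2$, where $\lambda_2$ is the algebraic connectivity. Their guarantee therefore grows linearly with the length of a path. With unsquared movement, the bounds of [6] and [7] depend on the dimension and on a condition number, respectively.

Goel and Hassibi [8] found optimal centralized controllers for quadratic costs. The distributed algorithms of Lin et al. [9] and Bhuyan et al. [10] assume strong convexity, and [9] also uses forecasts. For linear costs, the related problem of bipartite matching with delays has no constant ratio [11].

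### B. Motivations

The lower bound of [5] lets the adversary change the shape of the cost. In RAP the equipment is fixed and only the demand moves. For quadratic costs a central controller can exploit this by diagonalization. Nonquadratic costs cannot be diagonalized, and eigenvectors are not available locally. We know of no earlier ratio that is independent of the network, either for nonquadratic costs or for local algorithms without forecasts.

The rate studied in [1] suggests that one might exist. Under a quadratic reallocation cost, deciding how much to move over $\tau$ periods is a static RAP with condition number of order $\tau^2$. A gradient method needs about $\tau^2$ exchanges to solve it, which is too late. An inertial method needs about $\tau$. The difficulty is to act on all time scales at once, causally, without losing a factor for their number.

### C. Statement of Contributions

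All upper bounds assume fixed, even, convex costs with growth exponents in $[p,q]\subset(1,\infty)$. The contributions are as follows (see Table I).

- A multiscale online algorithm (MOA) has a competitive ratio depending only on $p$ and $q$ (Theorem 1). It covers generation, ramping and transfer costs, and even an arbitrary coupling matrix.
- For smooth agent costs and quadratic edge costs, a distributed multiscale inertial algorithm (DMIA) has ratio $C(p,q)(1+\Lambda/R^2)$ (Theorem 2). It needs a common clock but no global parameter of the network.
- The order $1+\Lambda/R^2$ is optimal, and the constant must blow up as $p\downarrow1$ or $q\to\infty$ (Theorem 3).
- Stable linear time-invariant schemes of bounded order, such as the fixed inertial algorithm of [1], have ratio at least $cn^\delta$ on a path of $n$ agents under any tuning (Theorem 4).

**TABLE I. Guarantees under arbitrary demand**

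| Algorithm | Distributed | Costs | Competitive ratio |
|---|---|---|---|
| R-OBD [5] | No | Strongly convex, may vary in time | $O(1+(\mu\lambda_2)^{-1/2})$ |
| LPC [9] | Yes, with forecasts | Smooth, strongly convex, may vary in time | Depends on conditioning |
| Linear schemes (13) | Yes | Quadratic | At least $cn^\delta$ on paths |
| MOA | No | Assumption 1 | $C(p,q)$ |
| DMIA | Yes | Assumptions 1 and 2 | $C(p,q)(1+\Lambda/R^2)$ |

Several tools are borrowed. Lemma 1 is a one-sided Laplacian pyramid [12], with a correcting polynomial as in [13]. Lemma 2 is a discrete form of classical results [14], [15]. Lemma 3 uses the running square function familiar from martingale theory [16], in the manner of online primal-dual analysis [17]. Wavelets have been used for dynamic regret in [18]. The inner solver combines [19] and [20], as suggested in [21].

Section II states the problem and its multiscale reformulation. Section III presents the algorithms, Section IV gives the lower bounds, and Section V concludes. The theorems are proved in the appendices.

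*Notations:* Sequences are indexed by $t\in\mathbb Z$. The delay operator is $(z\xi)(t)=\xi(t-1)$, and $\Delta=1-z$. The unit impulse at $t$ is $\delta_t$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes constants that depend only on $p$ and $q$ and may change from line to line.

## II. Graph Theory, Online Resource Allocation Problem and Its Multiscale Reformulation

### A. Graph Theory and Problem Statement

Let an undirected graph have $n$ agents, edge set $\mathcal E$, degrees $n_i$ and oriented incidence matrix $B$. In period $t\ge1$, agent $i$ learns its demand $d_i(t)$. The network then chooses edge transfers $w(t)\in\mathbb R^{\mathcal E}$, and the allocation is

$$x(t)=d(t)+Bw(t).\tag{1}$$

Since $\mathbf 1^TB=0$, the balance $\sum_ix_i(t)=\sum_id_i(t)$ holds in every period. This is an edge version of the substitution in [1]. All signals vanish for $t\le0$. The cost up to time $T$ is

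$$J_T(w)=\sum_{t=1}^T\Big[\sum_if_i(x_i(t))+\sum_ih_i(\Delta x_i(t))+\sum_{e}g_e(\Delta w_e(t))\Big].\tag{2}$$

In dispatch, $x_i$ is measured from agent $i$'s preferred output, $h_i$ is a ramping cost, and $g_e$ prices changes of line flow. In a storage network, $x_i$ is a stock deviation and $\Delta w_e$ is a shipment.

Problem (2) is a special case of

$$J_T(w)=\sum_{t=1}^T\sum_\alpha\varphi_\alpha\big(\Delta^{\nu_\alpha}x_\alpha(t)\big),\qquad x_\alpha=d_\alpha+\langle B_\alpha,w\rangle.\tag{3}$$

Here $\alpha$ ranges over a finite set, $\nu_\alpha\in\{0,1\}$, the $B_\alpha$ are arbitrary vectors, and $d_\alpha(t)$ is revealed in period $t$.

*Definition 1:* An algorithm is *online* if $w(t)$ is a function of $d(1),\dots,d(t)$. Its *competitive ratio* is the infimum of all $\varrho$ such that $J_T(w)\le\varrho J_T(\bar w)$ for every demand sequence, every $T$ and every plan $\bar w$.

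In an *$R$-round algorithm* for (2), each period has $R\ge1$ synchronous exchanges between neighbors after the demands are revealed. The endpoints of each edge $e$ then set $w_e(t)$.

*Assumption 1:* There are $1<p\le q<\infty$ such that every cost function $\varphi$ is even, convex and continuously differentiable, with $\varphi(0)=0$ and

$$p\,\varphi(s)\le s\varphi'(s)\le q\,\varphi(s)\qquad(s>0).$$

It follows that

$$\theta^q\varphi(s)\le\varphi(\theta s)\le\theta^p\varphi(s)\qquad(0\le\theta\le1).\tag{4}$$

Examples are the zero function, $c|s|^\gamma$ with $\gamma\in[p,q]$, and sums of such functions. The smooth function $s^4/(1+s^2)$, which is not strongly convex, qualifies with $p=2$ and $q=4$. Different terms may have different shapes and scales.

*Assumption 2:* The derivatives $f_i'$ and $h_i'$ are Lipschitz, with constants whose sum is $l_i$. Moreover $g_e(s)=\kappa_es^2/2$ with $\kappa_e>0$. The *stiffness* is

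$$\Lambda=\max_{e=\{i,j\}}\frac{n_il_i+n_jl_j}{\kappa_e}.$$

### B. Causal Multiscale Reformulation

A *regular task* is a pair $I=(\tau,k)$ with $\tau\in\{1,2,4,\dots\}$ and $k\ge1$. It has length $\tau_I=\tau$, release time $k\tau$ and deadline $(k+1)\tau$. To it we attach the dyadic interval $[(k+2)\tau,(k+3)\tau)$.

For every $t\ge1$ there is also an *instant task*. It has length $1$, release time and deadline $t$, and interval $\{t\}$.

Write $I\ni t$ if the interval of $I$ contains $t$. Write $I'\succ I$ if $I'\ne I$ is regular and its interval contains that of $I$. The tasks containing a given $t$ form a finite chain under $\succ$. Moreover,

$$I'\succ I\ \Longrightarrow\ \text{deadline}(I')\le\text{release}(I),\quad\text{strictly if $I$ is instant.}\tag{5}$$

Indeed, if $I=(\tau,k)$ and $I'=(\tau',k')$, then $\tau'\ge2\tau$ and $(k'+1)\tau'\le(k+2)\tau-\tau'\le k\tau$. If $I$ is the instant task at $t$, then $(k'+1)\tau'\le t-\tau'$.

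For a length $\tau$, put $\zeta=z^\tau$ and $b=b_\tau=\tau^{-1}(1+z+\dots+z^{\tau-1})$. Note that $1-\zeta=\tau b\Delta$.

*Lemma 1:* There are fixed polynomials $P_0,P_+,P_-$ with the following property. For $I=(\tau,k)$, define

$$c_I(\xi)=\big[P_\pm(\zeta)(1-\zeta)^2b^2\xi\big](k\tau),\qquad\chi_I=\tau\,\zeta(1-\zeta)b^3\delta_{k\tau},$$

where the sign is that of $(-1)^k$. For the instant task at $t$, define $c_I(\xi)=[P_0(z)\Delta\xi](t)$ and $\chi_I=\delta_t$. Then every sequence vanishing for $t\le0$ satisfies

$$\xi=\sum_Ic_I(\xi)\chi_I.\tag{6}$$

The coefficient $c_I(\xi)$ uses $\xi$ only up to the release time of $I$, and $\chi_I$ vanishes before its deadline.

*Proof:* Let $m_\pm=(1\pm\zeta)/2$, $\eta=1-\zeta$ and

$$\Gamma(\zeta)=\zeta\big(1+\tfrac72\eta+\tfrac{23}3\eta^2\big).$$

Modulo $\eta^3$ we have

$$\Gamma(\zeta)\equiv1+\tfrac52\eta+\tfrac{25}6\eta^2,\qquad\Gamma(\zeta^2)\equiv1+5\eta+\tfrac{85}6\eta^2,\qquad m_+^5\equiv1-\tfrac52\eta+\tfrac52\eta^2.$$

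Multiplying the last two expressions gives the first. Hence $\Gamma(\zeta)-\Gamma(\zeta^2)m_+^5=\zeta(1-\zeta)^3E_1(\zeta)$ for a polynomial $E_1$.

Let $D_\tau$ multiply a sequence by $\tau$ on $\tau\mathbb Z$ and by $0$ elsewhere. Let $\sigma$ multiply it by $(-1)^{\lfloor t/\tau\rfloor}$. Then $D_\tau$ commutes with $\zeta$ and $\sigma$, and

$$\sigma\zeta=-\zeta\sigma,\qquad D_{2\tau}=(1+\sigma)D_\tau,\qquad b_{2\tau}=m_+b.$$

For $\Pi_\tau=b_\tau^3\,\Gamma(z^\tau)D_\tau b_\tau^2$, it follows that

$$\Pi_\tau-\Pi_{2\tau}=b^3D_\tau\big[\Gamma(\zeta)-\Gamma(\zeta^2)m_+^5-\Gamma(\zeta^2)m_+^3\sigma m_+^2\big]b^2.$$

Since $\sigma m_+=m_-\sigma$ and $m_+\sigma=\sigma m_-$, we have $m_+^3\sigma m_+^2=m_+m_-^2\sigma m_-^2$. The last product in the bracket is therefore $\zeta(1-\zeta)E_2(\zeta)\sigma(1-\zeta)^2$ for a polynomial $E_2$. Thus

$$\Pi_\tau-\Pi_{2\tau}=\zeta(1-\zeta)b^3\,D_\tau\big[E_1(\zeta)-\sigma E_2(-\zeta)\big](1-\zeta)^2b^2.$$

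With $P_\pm(\zeta)=E_1(\zeta)\mp E_2(-\zeta)$, this operator produces the part of (6) that comes from the regular tasks of length $\tau$.

Finally, $\Pi_1=\Gamma(z)$ and $1-\Gamma(z)=P_0(z)\Delta$ for a polynomial $P_0$. Also $\Pi_\tau\xi(t)=0$ for $t<2\tau$. Summing over $\tau$ proves (6). The claims about supports follow from the definitions. □

### C. Properties of the Square Function

For numbers $r=(r_I)$, let $Sr(t)=\big(\sum_{I\ni t}r_I^2\big)^{1/2}$.

We use the following Littlewood–Paley theorem [14, Sec. 3]. Suppose that for each dyadic interval $I\subset\mathbb R$, the function $\psi_I$ has mean zero, is supported within distance $A|I|$ of $I$, and is $(A/|I|)$-Lipschitz. Then for $1<\gamma<\infty$,

$$\Big\|\Big(\sum_I|I|^{-2}\langle\eta,\psi_I\rangle^2\,\mathbf 1_I\Big)^{1/2}\Big\|_{L^\gamma}\le K(A,\gamma)\|\eta\|_{L^\gamma}.\tag{7}$$

*Lemma 2:* Let $\varphi$ satisfy Assumption 1 and let $\nu\in\{0,1\}$.

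(i) If $\xi$ vanishes for $t\le0$, $\Delta^\nu\xi$ is finitely supported, and $r_I=\tau_I^{-\nu}c_I(\xi)$, then
$$\sum_t\varphi(Sr(t))\le C\sum_t\varphi(\Delta^\nu\xi(t)).$$

(ii) If $r$ is finitely supported and $\xi=\sum_I\tau_I^\nu r_I\chi_I$, then
$$\sum_t\varphi(\Delta^\nu\xi(t))\le C\sum_t\varphi(Sr(t)).$$

*Proof:* For a regular task, the identity $1-\zeta=\tau b\Delta$ gives

$$\tau^{-\nu}c_I(\xi)=\big[P_\pm(\zeta)(1-\zeta)^{2-\nu}b^{2+\nu}\Delta^\nu\xi\big](k\tau),\qquad\tau^\nu\Delta^\nu\chi_I=\tau\zeta(1-\zeta)^{1+\nu}b^{3-\nu}\delta_{k\tau}.$$

Write the first expression as $\tau^{-1}\langle\Delta^\nu\xi,\psi_I\rangle$ in case (i), and call the second $\psi_I$ in case (ii). Up to reflection about $k\tau$, each $\psi_I$ has the form $\tau Q(\zeta)(1-\zeta)b^j\delta_{k\tau}$, where $j\in\{2,3\}$ and $Q$ comes from a fixed finite list of polynomials.

So for an absolute constant $A$, the sequence $\psi_I$ has sum zero, is supported within $A\tau$ of the interval of $I$, and satisfies $|\Delta\psi_I|\le A/\tau$.

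Interpolate $\psi_I$ linearly. Extend a sequence $\eta$ to $\mathbb R$ by $\eta(t+s)=(4-6s)\eta(t)$ for $0\le s<1$. This preserves $\langle\eta,\psi_I\rangle$, because $\int_0^1(4-6s)(1-s)\,ds=1$ and $\int_0^1(4-6s)s\,ds=0$. By (7), the operator

$$U\eta(t)=\big(\tau_I^{-1}\langle\eta,\psi_I\rangle\big)_{I\ni t}$$

is bounded from $\ell_\gamma$ to $\ell_\gamma(\ell_2)$ for all $1<\gamma<\infty$. The instant tasks add one coordinate, given by a fixed finite filter, so they may be included.

The adjoint $U^*$ is bounded from $\ell_\gamma(\ell_2)$ to $\ell_\gamma$ for the same range of $\gamma$. It maps $t\mapsto(r_I)_{I\ni t}$ to $\sum_Ir_I\psi_I$.

Let $V$ be $U$ or $U^*$, and put $\gamma_0=(1+p)/2$ and $\gamma_1=q+1$. Splitting the input at height $s$ and applying Chebyshev's inequality gives

$$\#\{t:\|V\eta(t)\|>s\}\le Cs^{-\gamma_0}\sum_{\|\eta(t)\|>s}\|\eta(t)\|^{\gamma_0}+Cs^{-\gamma_1}\sum_{\|\eta(t)\|\le s}\|\eta(t)\|^{\gamma_1}.$$

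Multiply by $\varphi'(s)\le q\varphi(s)/s$ and integrate over $s>0$. By (4), for $a>0$,

$$a^{\gamma_0}\int_0^a\frac{\varphi(s)}{s^{\gamma_0+1}}\,ds\le\frac{\varphi(a)}{p-\gamma_0},\qquad a^{\gamma_1}\int_a^\infty\frac{\varphi(s)}{s^{\gamma_1+1}}\,ds\le\varphi(a).$$

Hence $\sum_t\varphi(\|V\eta(t)\|)\le C\sum_t\varphi(\|\eta(t)\|)$, which proves both claims. □

The next lemma allows the time scales to be treated one after another.

*Lemma 3:* Let $\varphi$ satisfy Assumption 1, and let $r,\bar r\in\mathbb R^N$. Put $\rho_j=(r_1^2+\dots+r_j^2)^{1/2}$ and $y_j=\varphi'(\rho_j)r_j/\rho_j$, with $y_j=0$ if $\rho_j=0$. Then

$$\sum_jy_j(r_j-\bar r_j)\ge\tfrac34\varphi(\|r\|)-C\varphi(\|\bar r\|),$$

where $C$ does not depend on $N$.

*Proof:* Set $\rho_0=0$ and ignore indices with $\rho_j=0$. By convexity,

$$y_jr_j=\varphi'(\rho_j)\frac{\rho_j^2-\rho_{j-1}^2}{\rho_j}\ge\varphi'(\rho_j)(\rho_j-\rho_{j-1})\ge\varphi(\rho_j)-\varphi(\rho_{j-1}).$$

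So $\sum_jy_jr_j\ge\varphi(\|r\|)$.

Let $\omega(s)=\varphi(s)/s$ with $\omega(0)=0$. This function is nondecreasing. Put $\theta=\rho_{j-1}/\rho_j$ and $\beta=\min\{1,2p-2\}$. Then

$$y_j^2=\varphi'(\rho_j)^2(1-\theta^2)\le2q^2\omega(\rho_j)^2(1-\theta),$$

while (4) gives

$$\omega(\rho_j)^2-\omega(\rho_{j-1})^2\ge(1-\theta^{2p-2})\,\omega(\rho_j)^2\ge\beta(1-\theta)\,\omega(\rho_j)^2.$$

Summing over $j$ yields $\|y\|\le K\omega(\|r\|)$ with $K=q\sqrt{2/\beta}\ge1$.

If $4K\|\bar r\|\le\|r\|$, then $\|y\|\|\bar r\|\le\varphi(\|r\|)/4$. Otherwise $\|y\|\|\bar r\|\le\varphi(4K\|\bar r\|)/4\le(4K)^q\varphi(\|\bar r\|)$. The Cauchy–Schwarz inequality completes the proof. □

## III. Multiscale Algorithms for Online RAP

### A. Multiscale Online Algorithm (MOA)

Each task $I$ chooses one vector $a_I$. For a candidate $a$, define the residual of cost term $\alpha$ by

$$r_{\alpha,I}(a)=\tau_I^{-\nu_\alpha}\big(c_I(d_\alpha)+\tau_I\langle B_\alpha,a\rangle\big).$$

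Write $r_{\alpha,I}=r_{\alpha,I}(a_I)$ for the residual actually left. The objective of task $I$ is

$$G_I(a)=\sum_\alpha\varphi_\alpha\Big(\sqrt{s_{\alpha,I}^2+r_{\alpha,I}(a)^2}\Big),\qquad s_{\alpha,I}^2=\sum_{I'\succ I}r_{\alpha,I'}^2.\tag{8}$$

Thus each cost term remembers, in one number, the residuals left to it by the slower scales.

The function $G_I$ is convex and continuously differentiable. It attains its minimum, since it depends only on the linear forms $\langle B_\alpha,a\rangle$ with $\varphi_\alpha\not\equiv0$ and is coercive in them. MOA is

$$a_I\in\arg\min G_I,\qquad w(t)=\sum_I\tau_Ia_I\chi_I(t).\tag{9}$$

By (5) and Lemma 1, MOA is online. It solves at most three static convex problems per period on average.

*Theorem 1:* Under Assumption 1, MOA has competitive ratio at most $C(p,q)$ for problem (3), and in particular for RAP (2) on every graph.

*Proof:* See Appendix A. □

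### B. Distributed Multiscale Inertial Algorithm (DMIA)

Let Assumptions 1 and 2 hold. Each edge $e=\{i,j\}$ first replaces $\kappa_e$ by

$$\tilde\kappa_e=\max\{\kappa_e,\ 2000(n_il_i+n_jl_j)/R^2\}$$

and uses the variable $\sqrt{\tilde\kappa_e}\,w_e$. In these variables $g_e(s)=s^2/2$, and $B$ becomes $\tilde B=B\operatorname{diag}(\tilde\kappa_e^{-1/2})$.

The gradient of (8) for the modified problem is

$$\partial_eG_I(a)=a_e+\sum_i\tilde B_{ie}\big(\tau_Iy_i^f+y_i^h\big).\tag{10}$$

Here $y_i^f$ and $y_i^h$ are the derivatives of agent $i$'s two terms in (8) with respect to their residuals. Both endpoints of an edge store its variables. Agent $i$ can then compute $\tau_Iy_i^f+y_i^h$ by itself, so one exchange of scalars evaluates (10).

Task $I$ receives $k_I=R\tau_I$ exchanges. A regular task uses the periods after its release, up to and including its deadline. An instant task uses its own period. By (5), the required data are available.

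Put $L_I=1+k_I^2/2000$. DMIA uses the formula for $w(t)$ in (9), with $a_I$ computed as follows.

1. If $k_I\le15$, take $a_I=-\nabla G_I(0)$.
2. Otherwise, let $N=\lfloor k_I/2\rfloor$. Run $N$ steps of Nesterov's method from $0$, followed by $N$ steps of the method OGM-G, and let $a_I$ be the output.

Both methods in step 2 are inertial iterations of the form

$$v^{j+1}=a^j-L_I^{-1}\nabla G_I(a^j),\qquad a^{j+1}=v^{j+1}+\beta_j(v^{j+1}-v^j)+\beta_j'(v^{j+1}-a^j),$$

whose coefficients depend only on $j$ and $N$.

We use their published guarantees for a convex $G$ with $L$-Lipschitz gradient and a minimizer $a^*$. After $N$ steps from $a^0$, the respective outputs satisfy [19, Thm. 4.4], [20, Thm. 6.1]

$$G-G(a^*)\le\frac{2L\|a^0-a^*\|^2}{(N+1)^2},\qquad\|\nabla G\|^2\le\frac{4L\,(G(a^0)-G(a^*))}{(N+1)^2}.\tag{11}$$

*Lemma 4:* Every task of DMIA satisfies $\|\nabla G_I(a_I)\|\le\|a_I\|/8$.

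*Proof:* If $\varphi'$ is $l$-Lipschitz, then so is the derivative of $r\mapsto\varphi(\rho)$, where $\rho=\sqrt{s^2+r^2}$. Indeed, the second derivative equals $\varphi''(\rho)r^2/\rho^2+\varphi'(\rho)s^2/\rho^3\in[0,l]$ almost everywhere.

By the Cauchy–Schwarz inequality,

$$\sum_il_i(\tilde Ba)_i^2\le\sum_{e=\{i,j\}}\frac{n_il_i+n_jl_j}{\tilde\kappa_e}\,a_e^2\le\frac{R^2}{2000}\|a\|^2.$$

Hence $G_I=\Phi+\frac12\|\cdot\|^2$, where $\Phi$ is convex and $\nabla\Phi$ is $(k_I^2/2000)$-Lipschitz.

If $k_I\le15$, then $\nabla G_I(a_I)=\nabla\Phi(a_I)-\nabla\Phi(0)$, and $225/2000<1/8$.

If $k_I\ge16$, then (11) and $N+1\ge k_I/2$ give

$$\|\nabla G_I(a_I)\|\le\frac{12L_I}{k_I^2}\|a^*\|\le\tfrac19\|a^*\|.$$

Since $G_I$ is $1$-strongly convex, $\|a^*\|\le\|a_I\|+\|\nabla G_I(a_I)\|$. The claim follows. □

*Theorem 2:* Under Assumptions 1 and 2, DMIA is an $R$-round algorithm for (2) whose competitive ratio on every graph is at most

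$$C(p,q)\Big(1+\frac{\Lambda}{R^2}\Big).\tag{12}$$

Each message in period $t$ contains at most $2+\log_2t$ real numbers.

*Proof:* See Appendix B. □

For quadratic costs, the part of the cost that no plan can avoid may be subtracted from both sides.

*Corollary 1:* Let $f_i(s)=\mu_is^2/2$ with $\mu_i>0$, let $h_i=0$, and let $g_e$ be as in Assumption 2. Let $F^*(t)$ be the minimum of $\sum_if_i(x_i)$ subject to $\sum_ix_i=\sum_id_i(t)$. Then (12) holds with an absolute constant for the excess cost $J_T-\sum_{t\le T}F^*(t)$.

*Proof:* The static optimum is $x_i^*(t)=\pi(t)/\mu_i$ for a common price $\pi(t)$. The excess cost of any plan equals its cost (2) for the demand $d-x^*$.

Replacing $d$ by $d-x^*$ shifts every $y_i^f$ by the same number $-c_I(\pi)$. Since $\tilde B^T\mathbf 1=0$, this changes neither (10) nor the output of DMIA. Apply Theorem 2 to $d-x^*$ with $p=q=2$. □

*Remark 1:* Suppose each true cost lies between $\varphi_\alpha$ and $K\varphi_\alpha$, where the $\varphi_\alpha$ satisfy the assumptions. Running the algorithms on the $\varphi_\alpha$ multiplies the ratios by at most $K$. This covers asymmetric costs. It also covers the smooth strongly convex costs of [1], measured from their minima, with $K$ the largest condition number of a single agent.

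## IV. Lower Bounds for Online RAP

In this section $h_i=0$. The first result shows that the order in (12) is optimal and that both restrictions on the exponents are needed.

*Theorem 3:*

(i) For every $R\ge1$ and $\Lambda>0$, there is a path with quadratic costs and stiffness $\Lambda$ on which every $R$-round algorithm has ratio at least $\max\{1,\Lambda/(36R^2)\}$.

(ii) For every $q\ge2$, there are two agents satisfying Assumption 1 with $p=2$ for which every online algorithm has ratio at least $(3/2)^{q/2}/20$.

(iii) Let $f_i(s)=g_e(s)=|s|^p$ on a path with $(2m)^m+1$ agents. For $p=1$, every online algorithm has ratio at least $\sqrt m/3$. For all $p>1$ close enough to $1$, depending on $m$, the ratio is at least $\sqrt m/4$.

*Proof:* See Appendix C. Part (iii) adapts the multiscale idea of [11]. □

The second result explains why one level of inertia is not enough. A *linear scheme of order $(M,R)$* keeps $M$ numbers per edge and updates them by

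$$\xi(t)=\mathcal A(B^TB)\,\xi(t-1)+\mathcal B(B^TB)\,B^Td(t),\qquad\xi(0)=0.\tag{13}$$

The transfer $w(t)$ is the first component of $\xi(t)$. Here $\mathcal A$ and $\mathcal B$ are $M\times M$ and $M\times1$ matrices of polynomials of degree at most $R$, which may be tuned to the network. The scheme is *stable* if $\mathcal A(\lambda)$ has spectral radius below one at every eigenvalue $\lambda$ of $B^TB$.

For identical quadratic costs, the fixed inertial algorithm of [1], fed with the current demand, has this form. So do the gradient and heavy-ball methods with constant parameters.

*Theorem 4:* For every $M$ and $R$, there are $c,\delta>0$ with the following property. On a path of $n\ge2$ agents with $f_i(s)=g_e(s)=s^2/2$, every stable linear scheme of order $(M,R)$ has competitive ratio at least $cn^\delta$.

*Proof:* See Appendix D. The argument is in the spirit of Newman's bound for rational approximation [22]. □

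On the same paths, DMIA with one exchange per period has a ratio bounded by an absolute constant.

## V. Conclusion

For fixed, even, convex costs with growth exponents in $[p,q]\subset(1,\infty)$, knowing the future demand is worth only a constant factor in RAP. With smooth agent costs and quadratic edge costs, the best ratio attainable with $R$ exchanges per period is of order $1+\Lambda/R^2$, whatever the size of the network. The $O(1/k^2)$ rate of inertial methods is what lets every time scale meet its deadline.

The constants in the proofs are large and have not been optimized, and no simulations are reported. Open questions include the best constants, distributed algorithms for nonquadratic edge costs, and operation without a common clock.

## Appendix A: Proof of Theorem 1

Fix a demand sequence, a horizon $T$ and a plan $\bar w$. Put $\bar x_\alpha=d_\alpha+\langle B_\alpha,\bar w\rangle$.

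All sums over tasks below range over the finite set of tasks released by time $T$. No other task affects $w(1),\dots,w(T)$. By (5), this set contains $I'$ whenever it contains $I$ and $I'\succ I$.

Define, componentwise, $\bar a_I=c_I(\bar w)/\tau_I$. By linearity,

$$\bar r_{\alpha,I}:=r_{\alpha,I}(\bar a_I)=\tau_I^{-\nu_\alpha}c_I(\bar x_\alpha).$$

Define the finite quantities

$$W=\sum_\alpha\sum_{t\ge1}\varphi_\alpha(Sr_\alpha(t)),\qquad\bar W=\sum_\alpha\sum_{t\ge1}\varphi_\alpha(S\bar r_\alpha(t)).$$

*Step 1: the cost of the algorithm.* By (6) and (9), for $t\le T$,

$$x_\alpha(t)=\sum_I\big(c_I(d_\alpha)+\tau_I\langle B_\alpha,a_I\rangle\big)\chi_I(t)=\sum_I\tau_I^{\nu_\alpha}r_{\alpha,I}\chi_I(t).$$

Applying Lemma 2(ii) to each $\alpha$ gives

$$J_T(w)\le CW.\tag{14}$$

*Step 2: the cost of the plan.* The numbers $\bar r_{\alpha,I}$ depend on $\bar x_\alpha$ only up to time $T$. Continue each $\bar x_\alpha$ so that $\Delta^{\nu_\alpha}\bar x_\alpha(t)=0$ for $t>T$. Lemma 2(i) then gives

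$$\bar W\le CJ_T(\bar w).\tag{15}$$

*Step 3: comparison.* Let $y_{\alpha,I}$ be the derivative of $r\mapsto\varphi_\alpha\big((s_{\alpha,I}^2+r^2)^{1/2}\big)$ at $r_{\alpha,I}$. The residuals are affine in $a$, and the interval of $I$ contains $\tau_I$ integers. Therefore

$$\sum_I\tau_I\langle\nabla G_I(a_I),a_I-\bar a_I\rangle=\sum_\alpha\sum_t\sum_{I\ni t}y_{\alpha,I}\,(r_{\alpha,I}-\bar r_{\alpha,I}).$$

Fix $\alpha$ and $t$, and list the tasks containing $t$ from slowest to fastest. By (8), the numbers $y_{\alpha,I}$ along this chain are exactly the $y_j$ of Lemma 3. Hence

$$\sum_I\tau_I\langle\nabla G_I(a_I),a_I-\bar a_I\rangle\ge\tfrac34W-C\bar W.\tag{16}$$

For MOA the left side is zero, so $W\le C\bar W$. Together with (14) and (15), this proves the theorem. □

## Appendix B: Proof of Theorem 2

Let $\tilde J_T$ be the cost with $\tilde\kappa_e$ in place of $\kappa_e$. For every plan,

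$$J_T\le\tilde J_T\le(1+2000\Lambda/R^2)J_T.\tag{17}$$

The proofs of (14)–(16) did not use the optimality of $a_I$. They therefore apply to DMIA on the modified problem.

For an edge term, the residuals are the coordinates of $a_I$ and $\bar a_I$, and the cost is $s^2/2$. Consequently

$$\sum_I\tau_I\|a_I\|^2\le2W,\qquad\sum_I\tau_I\|\bar a_I\|^2\le2\bar W.$$

By Lemma 4, the left side of (16) is at most

$$\sum_I\frac{\tau_I}8\|a_I\|\big(\|a_I\|+\|\bar a_I\|\big)\le\sum_I\tau_I\Big(\frac3{16}\|a_I\|^2+\frac1{16}\|\bar a_I\|^2\Big)\le\frac38W+\frac18\bar W.$$

Thus $W\le C\bar W$, and so $\tilde J_T(w)\le C\tilde J_T(\bar w)$. Now (17) gives (12).

In period $t$, one instant task is running, together with at most one regular task of each length $\tau<t$. Each sends one scalar per exchange, which gives the message bound. □

## Appendix C: Proof of Theorem 3

(i) Take a path with $n=2R+4$ agents, $f_i(s)=ls^2/2$ and $\kappa_e=1$, where $l=\Lambda/4$. Let $T=1$, with demand $1$ at the first agent, $-1$ at the last and $0$ elsewhere.

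The endpoints of the middle edge cannot distinguish this input from zero demand. On zero demand the optimum is zero, so an algorithm with finite ratio makes no transfer on that edge.

The two halves of the path then hold the totals $1$ and $-1$, and by convexity the cost is at least $l/(R+2)$. Sending one unit along the whole path costs at most $R+2$. The ratio is therefore at least $l/(R+2)^2\ge\Lambda/(36R^2)$. Every ratio is also at least $1$.

(ii) Let $x_1=d_1+w$, $f_1(s)=|2s/3|^q$, $f_2=0$ and $g(s)=s^2/2$. Put $T=\lceil(3/2)^{q/2}\rceil$. Let the demand vanish except for $d_1(T)=2$.

An algorithm with finite ratio has $w(t)=0$ for $t<T$. At time $T$, either $x_1\ge3/2$ or $|w|\ge1/2$, so it pays at least $1/8$. The plan $\bar w(t)=-t/T$ keeps $|x_1|\le1$ and pays at most

$$T(2/3)^q+\frac1{2T}\le\frac52\,(2/3)^{q/2}.$$

(iii) Let $p=1$, and let the path have $N=(2m)^m$ consistently oriented edges. For $j=1,\dots,m$, put $\ell_j=(2m)^{j-1}$ and $v_j(e)=(-1)^{\lfloor(e-1)/\ell_j\rfloor}$.

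The vectors $v_j$ are orthogonal and satisfy $\|Bv_j\|_1=2N/\ell_j$. Taking partial sums, we can write $v_j=B^Ty_j$ with $\|y_j\|_\infty\le\ell_j$.

Choose independent uniform signs $\epsilon_j$, and put $V_j=\sum_{i\le j}\epsilon_iv_i$. Phase $j$ lasts $\ell_j$ periods and has demand $-BV_j$. During that phase,

$$|\langle v_j,w(t)\rangle-\epsilon_jN|=|\langle y_j,x(t)\rangle|\le\ell_j\|x(t)\|_1.$$

Let $w'$ be the transfer just before phase $j$. Averaging over the phase shows that its cost is at least $|\langle v_j,w'\rangle-\epsilon_jN|$. Since $w'$ is independent of $\epsilon_j$, this has expectation at least $N$. The expected total cost is therefore at least $mN$.

The plan $\bar w(t)=V_m$ for $t\ge1$ pays at most

$$\|V_m\|_1+\sum_j\ell_j\sum_{i>j}\frac{2N}{\ell_i}\le N\sqrt m+\frac{2mN}{2m-1}\le3N\sqrt m.$$

This proves the claim for $p=1$.

For $p>1$ we have $|s|^p\ge|s|-(p-1)$ for all $s$. So the lower bound on the expected cost decreases by at most $p-1$ times the number of cost terms. The costs of the finitely many plans $\bar w$ are continuous in $p$. The second claim follows. □

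## Appendix D: Proof of Theorem 4

Suppose the scheme has a finite ratio $\varrho$. The eigenvalues of $B^TB$ are $4\sin^2(k\pi/2n)$ for $1\le k<n$.

Let $v$ be a unit eigenvector with eigenvalue $\lambda$, and take $d(t)=-Bv$ for $t\ge1$. Then $w(t)=(1+a_t)v$ with $a_0=-1$, and the total cost is

$$J(\lambda)=\frac12\sum_{t\ge1}\big(\lambda a_t^2+(a_t-a_{t-1})^2\big).$$

A linear ramp over $\lceil\lambda^{-1/2}\rceil$ periods costs at most $\sqrt\lambda$. Hence $J(\lambda)\le\varrho\sqrt\lambda$, and $a_t\to0$.

Since $\lambda\le4$, we also have

$$\sqrt\lambda\,(a_{t-1}^2-a_t^2)\le3\big(\lambda a_t^2+(a_t-a_{t-1})^2\big).$$

Summing over $t$ shows that, at every eigenvalue,

$$\tfrac16\sqrt\lambda\le J(\lambda)\le\varrho\sqrt\lambda.\tag{18}$$

By stability, the modal state converges to $\xi_\infty=-\lambda(I-\mathcal A(\lambda))^{-1}\mathcal B(\lambda)$. Thus $a_t$ is the first component of $-\mathcal A(\lambda)^t\xi_\infty$. The series for $J$ can then be summed using $(I-\mathcal A\otimes\mathcal A)^{-1}$. So $J$ agrees at all eigenvalues with one rational function, which has at most $D=D(M,R)$ zeros and poles in total.

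For each zero or pole $u$, remove $[|u|/2,2|u|]$ from the interval $[\pi^2/n^2,1]$. For large $n$, what remains contains an interval whose endpoints have ratio at least $c_Dn^{2/(D+1)}$.

On this interval, each factor $|\lambda-u|$ is within a factor $2$ of $\max\{\lambda,|u|\}$, and the same entry attains the maximum throughout. Hence the rational function has modulus within a factor $2^D$ of a constant times $\lambda^j$, for some integer $j$.

Consecutive eigenvalues have ratio at most $4$. For large $n$, the interval therefore contains two eigenvalues with ratio at least $c_Dn^{2/(D+1)}/16$. Since $|j-\frac12|\ge\frac12$, applying (18) at both gives

$$6\cdot4^D\varrho\ge\tfrac14\sqrt{c_D}\;n^{1/(D+1)}.$$

The remaining small values of $n$ are covered by decreasing $c$, because $\varrho\ge1$. □
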